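\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A short proof of the stable limit theorem for\\ self-normalized partial sums processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{125mm}
{\bf Abstract.} Let $S_n$ and $V_n^2$ be the sum and the sum of squares of $n$ i.i.d.\ random variables attracted to a stable law of index $\alpha\in(0,2]$. Assume that the mean is zero if $\alpha>1$, and that Feller's centering condition holds if $\alpha=1$. Cs\"org\H{o} and Hu proved that $S_{[nt]}/V_n$ converges weakly, in the $J_1$ topology of $D[0,1]$, to a stable L\'evy process divided by the square root of its quadratic variation at time one. We give a short proof of their theorem. The joint limit of the sum and the sum of squares is obtained from the limit of the sum alone, by averaging a characteristic function over a normal variable. This step is the same for every $\alpha$, and it uses no truncation, L\'evy measures, point processes or exchangeability.
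\end{minipage}
\end{center}

\section{Introduction}

Let $X,X_1,X_2,\ldots$ be non-degenerate, independent and identically distributed (i.i.d.) real random variables, and write
\[
S_0=0,\qquad S_n=X_1+\cdots+X_n,\qquad V_n^2=X_1^2+\cdots+X_n^2 .
\]
A ratio with denominator $V_n$ is taken to be zero on the event $V_n=0$. The symbol $\dto$ denotes convergence in distribution as $n\to\infty$. The spaces $D[0,1]$ and $D([0,1],\R^d)$ always carry the Skorokhod $J_1$ topology.

Suppose that $X$ is in the domain of attraction of a stable law. Put $\ell(x)=EX^2I(|X|<x)$, fix $x_0>0$ with $\ell(x_0)>0$, and define the usual norming constants\footnote{The restriction $x\ge x_0$ is often left implicit, but without it the infimum would be zero. Since $a_n^2\ge n\ell(x_0)$, we have $a_n\to\infty$. For large $n$ the choice of $x_0$ is immaterial, and monotonicity of $\ell$ gives $n\ell(a_n)=a_n^2$. By regular variation, $EX^2I(|X|\le a_n)\sim\ell(a_n)$, so this is also the norming in Feller (1971, Section XVII.5).}
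\begin{equation}\label{an}
a_n=\inf\{x\ge x_0:\ nx^{-2}\ell(x)\le 1\}.
\end{equation}
Logan, Mallows, Rice and Shepp (1973) studied the limit laws of $S_n/V_n$ for such $X$. Gin\'e, G\"otze and Mason (1997) showed that the limit is standard normal exactly when $X$ is centered and attracted to the normal law. Chistyakov and G\"otze (2004) found the general criterion, which we recall as background.

\medskip
\noindent{\bf Theorem A.} {\it The ratio $S_n/V_n$ has a limit law that is not concentrated on $\{-1,1\}$ if and only if the following conditions hold:
\begin{enumerate}
\item[(i)] $X$ is attracted to a stable law of some index $\alpha\in(0,2]$;
\item[(ii)] if $\alpha>1$, then $EX=0$;
\item[(iii)] if $\alpha=1$, then the stable law is Cauchy and $nE\sin(X/a_n)$ has a finite limit (Feller's condition).
\end{enumerate}}

The process $S_{[nt]}/V_n$, $0\le t\le1$, was treated for $\alpha=2$ by Cs\"org\H{o}, Szyszkowicz and Wang (2003). Cs\"org\H{o} and Hu (2012) proved its weak convergence under (i)--(iii) for every $\alpha$, and identified the limit. Their result is Theorem \ref{main} below.

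Classical theorems of Feller and Skorokhod already show that $S_{[nt]}/a_n$ converges to a stable process $L$. The difficulty is to show that $V_n^2/a_n^2$ converges \emph{jointly} with it to the quadratic variation $[L]_1$. Cs\"org\H{o} and Hu compare the L\'evy--It\^o decomposition of $L$ with its representation as an exchangeable process, and then apply the convergence criteria of Kallenberg (1973) in both directions.

There are three other established routes to joint limits of this kind. The first verifies the conditions of the general central limit theorem for arrays, which concern tails and truncated moments; see Mason (2005) and Lemma 3.2 of Li {\it et al.}\ (2026). The second works from regular variation of the tails, and so needs a separate argument when $\alpha=2$. One either computes a joint transform, as in Logan {\it et al.}\ (1973) and Matsui, Mikosch and Wintenberger (2023), or sums the points of a point process and estimates the small summands, as in Krizmani\'c (2024). The third quotes the general theorem on convergence of semimartingales together with their quadratic variations [Jacod and Shiryaev (2003), Theorem VI.6.26]. That theorem contains the difficulty, and its uniform tightness hypothesis still has to be checked. These methods also reach dependent or non-identically distributed summands, which we do not consider.

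Our proof replaces these arguments by the identity
\begin{equation}\label{gauss}
e^{iux-v^2x^2/2}=Ee^{i(u+vN)x},\qquad u,v,x\in\R,
\end{equation}
where $N$ is a standard normal variable. By (\ref{gauss}) and dominated convergence, the joint transform of a sum and its sum of squares has a limit that depends only on the limit law of the sum. We may therefore evaluate it on the increments of $L$ itself, where the answer is given by the definition of $[L]_1$. The only estimate required is a doubling inequality for characteristic functions.

The ingredients are known. Identity (\ref{gauss}) is the familiar Gaussian linearization of a square. The closest use of it that we know is by Keller-Ressel and Muhle-Karbe (2013, Section 4), who randomize the exponent of a fixed L\'evy process to compute the Laplace transform of its realized variance. Identifying a universal limit on a convenient example is the method of Erd\H{o}s and Kac (1946). What we offer is the proof obtained by combining these two ideas; we do not claim the statements below as new.

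\section{Main results}

A L\'evy process in $\R^d$ starts at zero, has stationary independent increments, and has right-continuous paths with left limits. A real L\'evy process $L$ has an \emph{exponent} $\psi$, which is the continuous function with $\psi(0)=0$ and $Ee^{iuL(t)}=e^{-t\psi(u)}$. Its \emph{quadratic variation} $[L]$ is the nondecreasing right-continuous process with $[L]_0=0$ such that, for $s<t$ and $t_{nj}=s+(t-s)j/n$,
\begin{equation}\label{qv}
\sum_{j=1}^n\big(L(t_{nj})-L(t_{n,j-1})\big)^2\longrightarrow [L]_t-[L]_s\quad\mbox{in probability}
\end{equation}
[see Jacod and Shiryaev (2003), Theorem I.4.47]. By (\ref{qv}), the increment of $[L]$ over an interval is a function of the increments of $L$ within that interval, and the function is the same for all intervals of equal length. Hence $(L,[L])$ is a L\'evy process in $\R^2$.

For $0<\alpha\le2$, $\gamma\in\R$, $c>0$ and $p,q\ge0$ with $p+q=1$, let $S(\alpha,\gamma,c,p,q)$ be the stable law with characteristic function $e^{-\psi}$, where
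\begin{equation}\label{stable}
-\psi(u)=\begin{cases}
i\gamma u+c|u|^\alpha\frac{\Gamma(3-\alpha)}{\alpha(\alpha-1)}
\big[\cos\frac{\pi\alpha}{2}-i(p-q)\operatorname{sgn}(u)\sin\frac{\pi\alpha}{2}\big],&\alpha\ne1,\\[4pt]
i\gamma u-c|u|\big[\frac{\pi}{2}+i(p-q)\operatorname{sgn}(u)\log|u|\big],&\alpha=1.
\end{cases}
\end{equation}
Cs\"org\H{o} and Hu write the opposite sign before $i(p-q)$ when $\alpha\neq1$. This exchanges $p$ and $q$ in both the hypothesis and the conclusion of their main theorem, and so leaves it unchanged. The theorem reads as follows.

\begin{thm}\label{main}
Let $X$ be in the domain of attraction of $S(\alpha,\gamma,c,p,q)$, $0<\alpha\le2$. If $\alpha>1$, assume that $EX=0$. If $\alpha=1$, assume that $\gamma'=\lim_{n}nE\sin(X/a_n)$ exists and is finite. Put $\gamma'=0$ if $\alpha\ne1$. Let $L$ be the L\'evy process with $L(1)\sim S(\alpha,\gamma',1,p,q)$. Then $[L]_1>0$ a.s., and
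\[
\frac{S_{[nt]}}{V_n}\dto\frac{L(t)}{\sqrt{[L]_1}}\qquad\mbox{in }D[0,1].
\]
\end{thm}

The same proof gives two companion results of Cs\"org\H{o} and Hu, on partial attraction and on the largest summand.

\begin{thm}\label{partial}
Let $L$ be a real L\'evy process with $[L]_1>0$ a.s. If $S_{m_n}/b_n\dto L(1)$ for some integers $m_n\to\infty$ and constants $b_n>0$, then $S_{[m_nt]}/V_{m_n}\dto L(t)/\sqrt{[L]_1}$ in $D[0,1]$.
\end{thm}

\begin{cor}\label{maxcor}
Under the assumptions of Theorem \ref{main},
\[
\Big(\frac{S_n}{a_n},\ \frac{V_n^2}{a_n^2},\ \max_{j\le n}\frac{|X_j|}{a_n}\Big)\dto
\Big(L(1),\ [L]_1,\ \sup_{0<t\le1}|L(t)-L(t-)|\Big).
\]
\end{cor}

\section{Proofs}

We quote two textbook theorems on ordinary sums. Neither says anything about sums of squares. Cs\"org\H{o} and Hu also start from both of them, the second with $d=1$.

\medskip
\noindent{\bf Theorem B} [Feller (1971), Section XVII.5, Theorem 3]. {\it If $X$ is in the domain of attraction of $S(\alpha,\gamma,c,p,q)$, then the law of $S_n/a_n-\gamma_n$ converges weakly to $S(\alpha,0,1,p,q)$. Here $\gamma_n=0$ if $\alpha<1$, $\gamma_n=nE\sin(X/a_n)$ if $\alpha=1$, and $\gamma_n=nEX/a_n$ if $\alpha>1$.}

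\medskip
\noindent{\bf Theorem C} [Skorokhod (1957); see Kallenberg (2002), Theorem 16.14]. {\it Let $Z$ be a L\'evy process in $\R^d$ and let $m_n\to\infty$. For each $n$, let $\zeta_{n1},\ldots,\zeta_{nm_n}$ be i.i.d.\ random vectors. If $\sum_{j\le m_n}\zeta_{nj}\dto Z(1)$, then $\sum_{j\le m_nt}\zeta_{nj}\dto Z(t)$ in $D([0,1],\R^d)$.}

\medskip
The passage from sums to sums of squares is made in the following lemma.

\begin{lemma}\label{key}
Let $L$ be a real L\'evy process with exponent $\psi$, and let $m_n\to\infty$. For each $n$, let $\xi_{n1},\ldots,\xi_{nm_n}$ be i.i.d.\ real random variables, and put $U_n=\sum_j\xi_{nj}$ and $W_n=\sum_j\xi_{nj}^2$. If $U_n\dto L(1)$, then
\[
(U_n,W_n)\dto(L(1),[L]_1).
\]
Moreover, with $N$ standard normal,
\begin{equation}\label{transform}
Ee^{iuL(1)-v^2[L]_1/2}=e^{-E\psi(u+vN)},\qquad u,v\in\R.
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof]
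Put $\varphi_n(u)=Ee^{iu\xi_{n1}}$ and $\psi_n=m_n(1-\varphi_n)$.

\smallskip
\emph{Step 1.} We first prove two standard facts: for some constant $C$ and all $u\in\R$,
\begin{equation}\label{dom}
\psi_n(u)\to\psi(u)\qquad\mbox{and}\qquad\sup_n|\psi_n(u)|\le C(1+u^2).
\end{equation}
Fix $T>0$. Since $U_n\dto L(1)$, we have $\varphi_n^{m_n}e^{\psi}\to1$ uniformly on $[-T,T]$. For large $n$, the principal logarithm $\varepsilon_n$ of this function is therefore continuous on $[-T,T]$, and it tends uniformly to zero. On this interval $\varphi_n=e^{(\varepsilon_n-\psi)/m_n}$, because both sides are continuous $m_n$th roots of the same nonvanishing function and they agree at $0$. Expanding the exponential gives $\psi_n\to\psi$ uniformly on $[-T,T]$. In particular, $C=\sup_n\sup_{|u|\le2}|\psi_n(u)|$ is finite.

For $|z|=1$ we have $1-z^2=2(1-z)-(1-z)^2$ and $|1-z|^2=2\re(1-z)$. Putting $z=e^{iu\xi_{n1}}$ and taking expectations, we get
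\[
|\psi_n(2u)|\le2|\psi_n(u)|+2\re\psi_n(u)\le4|\psi_n(u)|.
\]
So $|\psi_n(u)|\le4^kC\le Cu^2$ when $2^k\le|u|\le2^{k+1}$, $k=0,1,\ldots$. This proves (\ref{dom}).

\smallskip
\emph{Step 2.} By (\ref{dom}) and dominated convergence, $E\psi_n(u+vN)\to E\psi(u+vN)$. Independence, identity (\ref{gauss}) and Fubini's theorem now give
\begin{equation}\label{limit}
\begin{split}
Ee^{iuU_n-v^2W_n/2}&=\big(E\varphi_n(u+vN)\big)^{m_n}\\
&=\Big(1-\frac{E\psi_n(u+vN)}{m_n}\Big)^{m_n}\longrightarrow e^{-E\psi(u+vN)}.
\end{split}
\end{equation}

\smallskip
\emph{Step 3.} The array $L(j/n)-L((j-1)/n)$, $1\le j\le n$, also satisfies the assumptions of the lemma, since each of its row sums equals $L(1)$. By (\ref{qv}), its sums of squares tend to $[L]_1$ in probability. Applying (\ref{limit}) to this array yields (\ref{transform}), by bounded convergence.

For the original array, (\ref{limit}) thus says that the Fourier--Laplace transform of $(U_n,W_n)$ converges to that of $(L(1),[L]_1)$. Taking $u=0$ gives $W_n\dto[L]_1$, so the pairs $(U_n,W_n)$ are tight. A law on $\R\times[0,\infty)$ is determined by its Fourier--Laplace transform, so every subsequential limit has the law of $(L(1),[L]_1)$.
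\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
By assumption, the constants $\gamma_n$ of Theorem B tend to $\gamma'$. Hence $S_n/a_n\dto L(1)$. Lemma \ref{key}, with $m_n=n$ and $\xi_{nj}=X_j/a_n$, shows that the sum of the i.i.d.\ vectors $(X_j/a_n,X_j^2/a_n^2)$, $j\le n$, converges in distribution to $(L(1),[L]_1)$. Since $(L,[L])$ is a L\'evy process, Theorem C gives
\begin{equation}\label{joint}
\Big(\frac{S_{[nt]}}{a_n},\ \frac{1}{a_n^2}\sum_{j\le nt}X_j^2\Big)\dto\big(L(t),[L]_t\big)\qquad\mbox{in }D([0,1],\R^2).
\end{equation}

By (\ref{stable}), $\re\psi(u)=\kappa|u|^\alpha$ for some $\kappa>0$. Taking $u=0$ and absolute values in (\ref{transform}), we obtain
\[
P([L]_1=0)\le Ee^{-v^2[L]_1/2}=e^{-\kappa|v|^\alpha E|N|^\alpha}\longrightarrow0\qquad(v\to\infty).
\]
Thus $[L]_1>0$ a.s.

Define $h:D([0,1],\R^2)\to D[0,1]$ by $h(x,y)=x/\sqrt{y(1)}$ if $y(1)>0$, and $h(x,y)=0$ otherwise. The time changes in the definition of the $J_1$ topology fix the point $1$, so $(x,y)\mapsto y(1)$ is continuous, and $h$ is continuous on the open set $\{y(1)>0\}$. This set contains $(L,[L])$ a.s., and $h$ maps the left side of (\ref{joint}) to $S_{[nt]}/V_n$. The continuous mapping theorem completes the proof.
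\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{partial}]
Lemma \ref{key} with $\xi_{nj}=X_j/b_n$, followed by Theorem C, gives (\ref{joint}) with $m_n$ and $b_n$ in place of $n$ and $a_n$. Since $[L]_1>0$ a.s.\ by assumption, we may apply $h$ as before.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{maxcor}]
The functional $x\mapsto\sup_{0<t\le1}|x(t)-x(t-)|$ is invariant under time changes and Lipschitz in the uniform norm, so it is $J_1$-continuous. Apply it to the first coordinate in (\ref{joint}), jointly with evaluation of both coordinates at $t=1$.
\end{proof}

\end{document}
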